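# Generalized Deconvolution from Univariate Marginals: How Many Factors Are Robustly Identified?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear independent factor model with known loadings, the joint distribution of $L$ measurements identifies up to $L(L+1)/2$ factor distributions. We ask whether it can be replaced by the marginal distributions of finitely many linear combinations of the measurements. We keep the assumptions of Bonhomme and Robin: zero means, finite variances, nonvanishing characteristic functions and a rank condition. Identification is called robust if it survives small changes in the combinations. We show that it is achievable if and only if every nonempty set of loading vectors of rank $r$ has at most $2r-1$ members. The maximal number of factors thus falls to $2L-1$, however many combinations are used. With $m\ge 2$ finite moments, it is of order $L^{\min(m,4)/2}$. Beyond these bounds the choices that fail are dense, although they form a null set when combinations outnumber factors. Under the $2r-1$ condition we construct an estimator that uses no derivatives. The permanent-transitory earnings model attains the bound $2L-1$.

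**JEL codes:** C13, C14.

**Keywords:** Factor models, deconvolution, identification, one-dimensional projections, earnings dynamics.

## 1 Introduction

This paper studies the model $Y=AX$, in which $Y$ collects $L$ measurements, $X$ collects $K$ independent latent factors, and $A$ is known. Building on Székely and Rao (2000), Bonhomme and Robin (2008, hereafter BR) estimate up to $L(L+1)/2$ factor distributions. Our contribution is to determine how much of this remains possible when only univariate distributions are used.

The question comes from the form of their estimator. It visits finitely many lines through the origin, and BR note that many overidentifying restrictions are left unused. The characteristic function of $Y$ on the line spanned by $t$ is simply that of $t^{\mathrm T}Y$. The joint distribution enters through second derivatives across the lines, which must then be integrated twice. BR regard the resulting loss of speed as the cost of generality. Yet Horowitz and Markatou (1996) need only two marginal distributions in a smaller model, and $K$ marginals identify the factor variances in BR's model. One may therefore hope to drop the derivatives, perhaps by using more lines.

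The closest earlier result supports this hope. In network tomography, Chen and Cao (2007) assume analytic characteristic functions and give rank conditions under which finitely many projections identify the factors up to location. Under BR's rank condition, almost every choice of $K$ projections meets them. Analyticity requires exponential tails, however, whereas BR's identification argument needs only finite variances. Vandermeulen (2026) counts the projections needed in a different model, mixtures of product laws in the plane. Work on convergence rates for repeated measurements, such as Comte and Kappus (2015) and Kurisu and Otsu (2022), retains derivatives of the joint characteristic function.

We show that, under BR's assumptions, robust identification from marginals stops at $2L-1$ factors. With $K\geq 2L$, almost every choice of $K$ projections fails. Moreover, any finite list of projections, however long, can be moved by an arbitrarily small amount so that a model with Student factors becomes indistinguishable from another model. We characterize the loading matrices for which this happens, for each number of finite moments. A number of factors of order $L^2$ requires finite fourth moments.

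Several ideas are borrowed. The link between linear forms and zeros of exponential polynomials, and the construction of distributions from complex zeros, are due to Linnik (see Kagan, Linnik and Rao, 1973, chapter 2, and Belomestny, 2003). The transform argument in Appendix C comes from the theory of mean periodic functions (Kahane, 1959). Locating zeros by Kronecker's theorem goes back to Bohr. Polygon inequalities for matrices with prescribed moduli are from Camion and Hoffman (1966), and their combination with Helly's theorem is from Goucha and Gouveia (2021). Rescaling vectors to equal leverages follows Barthe (1998) and Forster (2002). To our knowledge, the failure for arbitrarily many projections and the bounds on the number of factors (Theorems 4 and 6) are new.

Section 2 sets out the restrictions and section 3 gives the main results. Section 4 constructs the estimator. Sections 5 and 6 treat BR's choice of directions and their earnings model, and section 7 concludes. Proofs are in the appendix.

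## 2 Identifying restrictions

### 2.1 Model and assumptions

Let $L\ge2$, and let $a_1,\dots,a_K$ be the columns of $A$. For $S\subset\{1,\dots,K\}$, let $r(S)$ be the rank of $\{a_k:k\in S\}$. Fix a real number $m\ge2$.

**Assumption A1** *The factors are mutually independent and nondegenerate, with $\mathbb EX_k=0$ and $\mathbb E|X_k|^m<\infty$. Their characteristic functions $\varphi_k$ do not vanish on $\mathbb R$.*

**Assumption A2** *The matrices $a_1a_1^{\mathrm T},\dots,a_Ka_K^{\mathrm T}$ are linearly independent.*

Let $\mathcal P_m$ be the set of laws of $X$ that satisfy A1. BR's class is $\mathcal P_2$. Assumption A2 is their condition $\operatorname{rank}Q=K$, and we maintain it throughout. It holds for an open dense set of matrices when $K\le L(L+1)/2$.

A *design* is a list $T=(t_1,\dots,t_p)\in\mathbb R^{pL}$. Put $Z_j=t_j^{\mathrm T}Y$ and $c_{jk}=t_j^{\mathrm T}a_k$. The design *identifies* $\mathcal P_m$ if the $p$ marginal laws of $Z_1,\dots,Z_p$ determine the law of $X$ within $\mathcal P_m$. It does so *robustly* if every design in some neighborhood of $T$ identifies $\mathcal P_m$. Robustness matters when directions are rounded or computed from preliminary estimates. "Almost every" refers to Lebesgue measure.

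**Example** BR's spatial model has $L=3$ and $K=6$. Its columns are $(1,\rho,\rho)^{\mathrm T}$, $(\rho,1,\rho)^{\mathrm T}$, $(\rho,\rho,1)^{\mathrm T}$ and the coordinate vectors $e_1,e_2,e_3$. It satisfies A2 for $\rho\notin\{-2,0,1\}$.

### 2.2 Restrictions along lines

Let $\kappa_k$ be the continuous logarithm of $\varphi_k$ with $\kappa_k(0)=0$. The marginals reveal the functions

$$\kappa_{Z_j}(u)=\sum_{k=1}^K\kappa_k(c_{jk}u),\qquad j=1,\dots,p. \tag{1}$$

For a vector of functions, write $\|h\|_\tau=\max_k\sup_{0<|u|\le\tau}|h_k(u)|/u^2$. We call $T$ *stable* on $\mathcal P_m$ if, for some constant $\Lambda$,

$$\|\kappa-\tilde\kappa\|_\tau\le\Lambda\,\|\kappa_Z-\tilde\kappa_Z\|_{\Lambda\tau}$$

for all $\tau>0$ and all pairs of laws in $\mathcal P_m$. Stability implies identification.

For $\nu\in\{0,1\}$ and $z\in\mathbb C$, define the $p\times K$ matrix

$$M_\nu(z)=\big[\operatorname{sgn}(c_{jk})^\nu|c_{jk}|^z\big],$$

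with a zero entry wherever $c_{jk}=0$. Call $(\nu,z)$ *admissible* if $\operatorname{Re}z>m$, or if $z$ is an integer in $[2,m]$ with the parity of $\nu$. For $x\in\mathbb C^K$, the functions $h_k(u)=(i\operatorname{sgn}u)^\nu\operatorname{Re}(x_k|u|^z)$ satisfy

$$\sum_kh_k(c_{jk}u)=(i\operatorname{sgn}u)^\nu\operatorname{Re}\big(|u|^z[M_\nu(z)x]_j\big). \tag{2}$$

**Lemma 1** *Let $(\nu,z)$ be admissible, and define $h_k$ as above. There is a symmetric density $f$, with characteristic function $\varphi$, such that for all small $\varepsilon\ge0$ the functions $\varphi e^{\varepsilon h_1},\dots,\varphi e^{\varepsilon h_K}$ are characteristic functions of densities satisfying A1. If $\nu=1$ and $\operatorname{Re}z>m$, one may take for $f$ the Student density with $\operatorname{Re}z$ degrees of freedom.*

**Lemma 2** *A design identifies $\mathcal P_m$ if and only if $M_\nu(z)$ has rank $K$ for every admissible pair.*

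In particular, $p\ge K$ is necessary. The conditions at integers $z\ge2$ with the parity of $\nu$ are those of Chen and Cao (2007). The next result shows what form a lower bound can take when $p>K$.

**Proposition 3** *If $p\ge K+1$, almost every design identifies $\mathcal P_2$, and hence every $\mathcal P_m$.*

## 3 Limits to identification

In this section we determine when robust identification is possible, and deduce how many factors it allows.

### 3.1 Balanced loadings

Say that $A$ is *$m$-balanced* if there are weights $w_k\ge0$, not all zero, such that

$$w_k|t^{\mathrm T}a_k|^m\le\sum_{l\ne k}w_l|t^{\mathrm T}a_l|^m\qquad\text{for all }k\text{ and all }t\in\mathbb R^L. \tag{3}$$

With such weights, no factor outweighs all the others in any projection.

**Theorem 4** *If $A$ is not $m$-balanced, some design with $p=K$ identifies $\mathcal P_m$ robustly. If $A$ is $m$-balanced, then:*

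*(a) for every $p$, the designs that fail to identify $\mathcal P_m$ are dense in $\mathbb R^{pL}$;*

*(b) for $p=K$, almost every design fails to identify $\mathcal P_m$;*

*(c) for every $p$, almost every design is unstable on $\mathcal P_m$.*

*In (a) and (b), one of the two indistinguishable models can be taken to have i.i.d. Student factors with more than $m$ degrees of freedom. Statements (a) to (c) also hold if all factors are known to be symmetric.*

So if $K$ projections cannot identify robustly, no finite number can. Part (a) is the delicate one, because $p$ complex equations must hold exactly and $p$ is arbitrary. We use perturbations that oscillate like $\cos(\omega\log|u|)$. Moving a direction by $O(1/\omega)$ then changes the phases in its equation by $O(1)$ and barely changes the moduli. This lets us solve each equation separately.

The density of failures also affects designs that do identify. Suppose that one observes $p$ independent samples of size $N$, one from each $Z_j$. Let

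$$R_N(T)=\inf_{\hat\varphi}\ \sup\ \mathbb E\max_k\sup_{|u|\le1}|\hat\varphi_k(u)-\varphi_k(u)|,$$

where the first supremum is over the laws in $\mathcal P_m$ with $\max_k\mathbb E|X_k|^m\le1$.

**Corollary 5** *Let $A$ be $m$-balanced, let $p>K$, and let $\delta_N>0$ tend to zero. There is a dense $G_\delta$ set of designs that identify $\mathcal P_m$ and satisfy $\limsup_NR_N(T)/\delta_N=\infty$.*

### 3.2 The number of factors

Let $K_m(L)$ be the largest $K$ for which some $L\times K$ matrix satisfying A2 admits a design, of any finite size, that identifies $\mathcal P_m$ robustly.

**Theorem 6**

*(i) Some design identifies $\mathcal P_2$ robustly if and only if*

$$|S|\le2r(S)-1\quad\text{for every nonempty }S\subset\{1,\dots,K\}. \tag{4}$$

*If (4) fails, $A$ is 2-balanced.*

*(ii) $K_2(L)=2L-1$. For $2\le m\le4$,*

$$\lfloor(L/36)^{m/2}\rfloor\le K_m(L)<(2L)^{m/2}.$$

*(iii) If $|S|\le2r(S)$ for every $S$, then for each $m>2$ some design identifies $\mathcal P_m$ robustly. In contrast, for every $L\ge4$ and every $m\ge2$, there is a nonempty open set of $L\times(2L+1)$ matrices that satisfy A2 and are $m$-balanced.*

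Since $K_m(L)$ is nondecreasing in $m$ and at most $L(L+1)/2$, its order is $L^{\min(m,4)/2}$. Part (ii) concerns the most favorable loadings. Part (iii) shows that no fixed moment condition covers all loadings with $2L+1$ factors.

Under A2, condition (4) holds whenever $L=2$, and whenever $L=3$ and $K\le5$. The obstruction is thus absent from the classical model with two measurements.

**Example (continued)** The spatial model has the smallest dimensions at which (4) can fail, and it does fail. No design identifies $\mathcal P_2$ robustly. By part (iii), any $m>2$ restores robust identification for suitable directions.

These bounds are specific to univariate marginals. Suppose one bivariate marginal is added, for a plane on which the forms $t\mapsto t^{\mathrm T}a_k$ are pairwise linearly independent. The classical differencing argument, along the $K-1$ directions of the plane that annihilate the other forms, shows that $\kappa_k-\tilde\kappa_k$ is a polynomial of degree at most $K-2$. Only finitely many integer rank conditions remain, and they hold on an open dense set of designs with $p=K$.

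## 4 The estimator

We now assume (4) and construct directions for which (1) can be inverted by iteration.

**Choice of directions.** Fix $\theta$ with $1/2<\theta<L/(2L-1)$, and minimize the convex function

$$\Psi(y)=\log\det\Big(I+\sum_ke^{y_k}a_ka_k^{\mathrm T}\Big)-\theta\sum_ky_k$$

over $\mathbb R^K$. At a minimizer, change units by replacing $a_k$ with $e^{y_k/2}a_k$ and $X_k$ with $e^{-y_k/2}X_k$. In these units, set

$$t_k=\theta^{-1}(I+AA^{\mathrm T})^{-1}a_k,\qquad k=1,\dots,K. \tag{5}$$

Directions obtained by applying an inverse covariance matrix to $a_k$ also appear in Chen and Cao (2007).

**Characteristic functions.** Define $(\Gamma h)_k(u)=\sum_{l\ne k}h_l(c_{kl}u)$. Let $\hat\kappa_{Z_k}$ be the continuous logarithm of the empirical characteristic function of a demeaned i.i.d. sample of size $N$ from $Z_k$. The estimator is

$$\hat\kappa=\sum_{n\ge0}(-\Gamma)^n\hat\kappa_Z,\qquad\hat\varphi_k=\exp\hat\kappa_k.$$

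**Theorem 7** *Under (4), $\Psi$ has a minimizer, and design (5) and all nearby designs are stable on $\mathcal P_2$.*

*Suppose also that A1 holds with $m>4$, and that $|\varphi_{Z_k}(u)|\ge c(1+|u|)^{-\beta}$ for all $k$ and $u$, where $c>0$ and $\beta\ge2$. If $\tau_N\to\infty$ and $N^{-1/2}\tau_N^\beta\log\tau_N\to0$, then*

$$\max_k\sup_{|u|\le\tau_N}\left|\frac{\hat\varphi_k(u)}{\varphi_k(u)}-1\right|=O_p\big(N^{-1/2}\tau_N^\beta\log\tau_N\big).$$

When $|\varphi_Y|$ has a polynomial lower bound of order $\beta$, the almost sure bound in BR's Theorem 2 contains $\tau_N^{2+3\beta}$ in place of $\tau_N^\beta$. We do not claim that our rate is minimax.

## 5 The minimum-norm directions

BR recommend the directions $t_k^*=a_k/(a_k^{\mathrm T}a_k)$. These depend on $A$, so Theorem 4(b) does not tell us whether their marginals suffice. Let $B(\sigma)$ be the $K\times K$ matrix with zero diagonal and off-diagonal entries $|\cos\angle(a_k,a_l)|^\sigma$.

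**Proposition 8** *Let $2\le K\le L(L+1)/2$. For almost every $A$, the design $(t_1^*,\dots,t_K^*)$ identifies $\mathcal P_m$ if and only if the spectral radius of $B(m)$ is at most one. If $K\ge2L$, it fails to identify $\mathcal P_2$ for almost every $A$.*

**Example (continued)** BR's simulations use the columns $(2,1,1)^{\mathrm T}$, $(1,2,1)^{\mathrm T}$, $(1,1,2)^{\mathrm T}$ and $e_1,e_2,e_3$. The scale of a direction is irrelevant, so take $t_k=a_k$. The four $3\times3$ blocks of $M_\nu(z)$ are combinations of the identity and the matrix of ones. For both values of $\nu$,

$$\det M_\nu(z)=\big[6^z+2\cdot5^z-(2^z+2)^2\big]\big[6^z-5^z-(2^z-1)^2\big]^2.$$

Let $m_0\approx4.79$ be the unique positive root of $6^\sigma=2\cdot5^\sigma+(2^\sigma+2)^2$. By the triangle inequality, neither bracket vanishes for $\operatorname{Re}z>m_0$. Neither vanishes at $z=2,3,4$.

By Kronecker's theorem, there are $\omega_n\to\infty$ with $(2^{i\omega_n},3^{i\omega_n},5^{i\omega_n})\to(1,1,-1)$. The first bracket, evaluated at $z+i\omega_n$, then tends locally uniformly to $6^z-2\cdot5^z-(2^z+2)^2$. By Hurwitz's theorem, it has zeros whose real parts tend to $m_0$.

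Hence these six marginals identify $\mathcal P_m$ if and only if $m\ge m_0$. In particular, they fail for some Student factors with finite kurtosis.

## 6 Application to earnings dynamics

### 6.1 The model

Earnings growth is $Y_s=\varepsilon_s+v_s-v_{s-1}$ for $s=1,\dots,L$, with permanent shocks $\varepsilon_s$ and transitory shocks $v_s$. As in BR's estimation, each shock has its own distribution, and $v_0$ and $v_L$ are merged with $\varepsilon_1$ and $\varepsilon_L$. Thus $A=[I,H]$, where $H$ has columns $e_s-e_{s+1}$, and $K=2L-1$.

Assumption A2 holds, because the off-diagonal entries of $\sum_kx_ka_ka_k^{\mathrm T}$ determine the transitory coefficients, and the diagonal then determines the rest.

Condition (4) holds too. A set of rank $r$ contains at most $r$ columns of $I$ and at most $r$ columns of $H$. It cannot contain $r$ of each, since no $e_s$ lies in the span of $H$. The model therefore attains the bound $2L-1$.

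### 6.2 Which marginals to use

BR assess fit through the marginal distributions of earnings changes over several horizons. These do not identify the model, even if all dates and horizons are used. Indeed, every $c_{jk}$ then lies in $\{0,\pm1\}$, so $M_1(3)=[c_{jk}]$ has rank at most $L<K$.

First and second differences of log earnings do identify it. They correspond to $t_k=a_k$, for which

$$M_1(z)=\begin{pmatrix}I&H\\H^{\mathrm T}&H^{\mathrm T}H+(2^z-2)I\end{pmatrix}.$$

The matrix $M_0(z)$ has the same form, with the entries of $H$ replaced by their absolute values. Both determinants equal $(2^z-2)^{K-L}$, which vanishes only where $\operatorname{Re}z=1$.

The same calculation applies when $H$ has all the columns $e_s+e_{s'}$, $s<s'$, so that $K=L(L+1)/2$. Exactly tuned designs can therefore identify beyond our bounds, and "almost every" in Theorem 4(b) cannot be replaced by "every".

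### 6.3 A moving-average component

Replace the transitory component by $v_s+\alpha v_{s-1}$, with known $\alpha\notin\{0,1\}$, and let $L\ge3$. After merging the shocks that enter a single measurement, $v_0,\dots,v_{L-1}$ remain, so $K=2L$.

Assumption A2 still holds. The second off-diagonal determines the coefficients of $v_1,\dots,v_{L-2}$. Entries $(1,2)$ and $(L-1,L)$ then determine those of $v_0$ and $v_{L-1}$, and the diagonal determines the rest. So the joint distribution identifies this model in $\mathcal P_2$, while no finite set of univariate marginals does so robustly.

## 7 Conclusion

Under BR's assumptions, the joint distribution can be replaced robustly by finitely many univariate marginals exactly when (4) holds. In that case $K$ marginals suffice, and neither derivatives nor double integrals are needed. Otherwise additional marginals restore identification almost everywhere, but the failures remain dense and almost every design is unstable.

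Our counterexamples have polynomial tails, so they do not apply when factors are known to be light-tailed. We have determined $K_m(L)$ exactly for $m=2$, but only up to constants for $m>2$. We also do not know whether every matrix satisfying A2 has some identifying design with exactly $K$ directions.

# APPENDIX

## A Preliminary facts

**(P1)** *For fixed $\nu$, $z\notin\{0,1\}$ and $x\in\mathbb C^K\setminus\{0\}$, the function $\sum_kx_k\operatorname{sgn}(t^{\mathrm T}a_k)^\nu|t^{\mathrm T}a_k|^z$ is nonzero for almost every $t$.*

The function is real analytic on each component of the complement of the hyperplanes $t^{\mathrm T}a_k=0$. Its Hessian there is $z(z-1)\sum_k\pm x_k|t^{\mathrm T}a_k|^{z-2}a_ka_k^{\mathrm T}$, which is nonzero by A2. So its zero set is null.

It follows that almost every new row lowers the dimension of a nontrivial kernel. Hence, for fixed $\nu$ and $z\notin\{0,1\}$, $M_\nu(z)$ has rank $K$ for almost every design with $p\ge K$.

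**(P2)** Call $T$ *regular* if all $c_{jk}$ are nonzero and the numbers $\log|c_{jk}|$ are linearly independent over $\mathbb Q$. *Almost every design is regular.*

For integers $n_{jk}$, the Hessian of $\sum_{j,k}n_{jk}\log|c_{jk}|$ in $t_j$ is $-\sum_kn_{jk}c_{jk}^{-2}a_ka_k^{\mathrm T}$. By A2, each of the countably many nontrivial relations therefore holds only on a null set.

For regular $T$ and any angles $\theta_{jk}$, Kronecker's theorem gives $\omega_n\to+\infty$ such that

$$\operatorname{sgn}(c_{jk})^\nu|c_{jk}|^{i\omega_n}\to e^{i\theta_{jk}}\quad\text{for all }j,k. \tag{6}$$

Also, every $K\times K$ minor of $[e^{i\theta_{jk}}|c_{jk}|^z]$ is a sum of exponentials in $z$ with distinct exponents and nonzero coefficients. It is thus not identically zero.

**(P3)** *If $w$ satisfies (3) and has support $S$, then $|S|\ge2r(S)$ and $r(S)\ge3$.*

Raising (3) to the power $2/m$ and using subadditivity shows that $\bar w_k=w_k^{2/m}$ satisfies (3) with exponent 2. Let $\Sigma=\sum_k\bar w_ka_ka_k^{\mathrm T}$, with pseudoinverse $\Sigma^+$. Define the leverages $\ell_k=\bar w_ka_k^{\mathrm T}\Sigma^+a_k$, which are positive on $S$.

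At $t=\Sigma^+a_k$, the inequality $2\bar w_k(t^{\mathrm T}a_k)^2\le t^{\mathrm T}\Sigma t$ gives $\ell_k\le1/2$. The leverages sum to $r(S)$, so $|S|\ge2r(S)$. By A2, $|S|\le r(S)(r(S)+1)/2$, which forces $r(S)\ge3$.

## B Proof of Lemma 1

Let $\sigma=\operatorname{Re}z$. Choose an even integer $n>\sigma$, and put $b(u)=e^{-u^n}$ and $\psi=(b*b)/(b*b)(0)$. Then $\psi$ is positive. It is the characteristic function of a symmetric Schwartz density $q$, proportional to the square of the Fourier transform of $b$. Each derivative of $\psi$ is $O(e^{-c|u|^n})$ for some $c>0$.

Let $F_k=\psi\,(e^{\varepsilon h_k}-1)$. For $0\le\varepsilon\le1$, $u\ne0$ and every $l\ge0$,

$$|F_k^{(l)}(u)|\le C_l\,\varepsilon|u|^{\sigma-l}e^{-c|u|}. \tag{7}$$

The inverse Fourier transform $\eta_k$ of $F_k$ is real, since $F_k(-u)=\overline{F_k(u)}$. It is bounded by $C\varepsilon$.

For $|y|\ge1$, split $F_k$ with a smooth cutoff at $|u|\asymp1/|y|$. The inner part contributes $O(\varepsilon|y|^{-1-\sigma})$ to $\eta_k(y)$. So does the outer part, after $l>\sigma+1$ integrations by parts. Thus

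$$|\eta_k(y)|\le C\varepsilon(1+|y|)^{-1-d}\quad\text{for some }d>m, \tag{8}$$

with $d=\sigma$ if $\sigma>m$. In the other admissible case, $h_k$ is a polynomial and all Schwartz seminorms of $F_k$ are $O(\varepsilon)$. Then (8) holds with $d=m+1$.

Let $g$ be the Student density with $d$ degrees of freedom. Its characteristic function $\chi$ is positive, because $g$ is a scale mixture of normals. Set $f=g*q$, so that $\varphi=\chi\psi$ and $f\asymp(1+|y|)^{-1-d}$. By (8), $|g*\eta_k|\le C'\varepsilon f$.

For small $\varepsilon$, the function $f+g*\eta_k$ is therefore positive and has a finite $m$th absolute moment. Its Fourier transform is $\varphi e^{\varepsilon h_k}$, which has no zeros, and has value 1 and derivative 0 at the origin. This proves the first claim.

Now let $\nu=1$ and $\sigma>m$. Write $\chi(u)=\mathbb Ee^{-Vu^2/2}$, where $V$ is the mixing variance. Differentiation gives $|u^l\chi^{(l)}(u)|\le C_l\chi(u/\sqrt2)$ for $u\neq0$, and $\chi$ decays exponentially. Since $|e^{\varepsilon h_k}|=1$, (7) and (8) hold with $\chi$ in place of $\psi$. The densities $g+\eta_k$ then prove the second claim. ∎

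## C Proof of Lemma 2

**Necessity.** Suppose $M_\nu(z)x=0$ for an admissible pair and some $x\ne0$. Scale $x$ so that $\operatorname{Re}x\ne0$. Lemma 1 and (2) give two distinct laws with the same marginals.

**Sufficiency.** Take two laws with the same marginals, and put $h_k=\kappa_k-\tilde\kappa_k$. Then $\sum_kh_k(c_{jk}u)=0$ for all $j$ and $u$.

(i) By A1, $h_k(u)=\sum_{2\le n\le m}d_{kn}u^n+o(|u|^m)$ at the origin. Comparing coefficients gives $\sum_kc_{jk}^nd_{kn}=0$. The integer rank conditions imply $h_k(u)=o(|u|^m)$.

(ii) Let $g_k(s)$ be the real part of $h_k(e^s)$ if $\nu=0$, and its imaginary part if $\nu=1$. Since $h_k(-u)=\overline{h_k(u)}$,

$$\sum_{k:\,c_{jk}\ne0}\operatorname{sgn}(c_{jk})^\nu g_k(s+\log|c_{jk}|)=0. \tag{9}$$

The transform $G(z)=\int_{-\infty}^0g(s)e^{-zs}ds$ is holomorphic for $\operatorname{Re}z<m$. As $g(s)=o(e^{ms})$ at $-\infty$, for each real $\omega$ we have

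$$(m-\sigma)\,G(\sigma+i\omega)\to0\quad\text{when }\sigma\uparrow m. \tag{10}$$

Transforming (9) gives $M_\nu(z)G(z)=P(z)$, where

$$P_j(z)=-\sum_{k:\,c_{jk}\ne0}[M_\nu(z)]_{jk}\int_0^{\log|c_{jk}|}g_k(s)e^{-zs}ds$$

is entire of exponential type.

(iii) Choose a $K\times K$ minor $D$ of $M_\nu$ that is not identically zero. By Cramer's rule, each $G_k$ extends to $\mathbb C$ as a quotient of entire functions of exponential type. The identity $M_\nu G=P$ persists in all $p$ rows.

Full rank excludes poles with $\operatorname{Re}z>m$, and (10) excludes poles with $\operatorname{Re}z=m$. So $G_k$ is entire. By Lindelöf's theorem, an entire quotient of functions of exponential type has exponential type. On the imaginary axis, $G_k$ is the Fourier transform of the square integrable function $g_k\mathbf 1_{s<0}$. By the Paley–Wiener theorem, this function has bounded support.

(iv) Write $D(z)=\sum_ib_ie^{\mu_iz}$, with $\mu_1>\mu_2>\cdots$ and $b_1\ne0$. Translations commute, so applying the adjugate matrix to the chosen rows of (9) gives $\sum_ib_ig_k(s+\mu_i)=0$.

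If there is one term, $g_k=0$. Otherwise, this identity extends any interval $(-\infty,s_0]$ on which $g_k$ vanishes by the length $\mu_1-\mu_2$. Hence $g_k=0$ for both values of $\nu$, and $h_k=0$. ∎

## D Proof of Proposition 3

It suffices to take $p=K+1$ and to fix $\nu$. By (P1), the rank condition at $z=2$ holds almost everywhere.

Let $D_j(z,T)$ be the minor of $M_\nu(z)$ that omits row $j$. It does not depend on $t_j$, and for regular $T$ it is not identically zero in $z$. Each of its zeros is then a simple zero of some derivative $\partial_z^lD_j$, $l\ge0$. By the analytic implicit function theorem, the pairs $(z,T)$ with $T$ regular and $D_j(z,T)=0$ are covered by countably many graphs $z=\zeta(T)$. Each $\zeta$ is real analytic on an open box and does not depend on $t_j$.

Suppose that $D_1,\dots,D_{K+1}$ have a common zero with $\operatorname{Re}z>2$ for a non-null set of designs. We can then select one graph $\zeta_j$ for each $j$ so that, on a non-null set, such a zero equals $\zeta_1(T)=\dots=\zeta_{K+1}(T)$.

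By analyticity, these functions coincide on the intersection of their boxes, which is a box. Their common value depends on no $t_j$, so it is a constant $z_0$ with $\operatorname{Re}z_0>2$. Then $D_1(z_0,T)=0$ on a non-null set, contradicting (P1). Lemma 2 concludes. ∎

## E Proofs of Theorem 4 and Corollary 5

### E.1 Unbalanced loadings

Let $\Delta$ be the unit simplex in $\mathbb R^K$. Let $H_{t,k}$ be the set of $w\in\Delta$ that satisfy (3) for the single pair $(t,k)$. These sets are compact and convex, they lie in dimension $K-1$, and their intersection is empty. By Helly's theorem, some $K$ or fewer of them have empty intersection.

The vertex $e_k$ belongs to $H_{t,l}$ whenever $l\ne k$. So each index $k$ occurs exactly once in this subfamily. We obtain $t_1,\dots,t_K$ with

$$\min_{w\in\Delta}\max_k\Big(w_k|c_{kk}|^m-\sum_{l\ne k}w_l|c_{kl}|^m\Big)>0. \tag{11}$$

This is an open condition on the design. Suppose it holds, and that $M_\nu(z)x=0$ with $x\neq0$ and $\sigma=\operatorname{Re}z>m$. Then $|x_k||c_{kk}|^\sigma\le\sum_{l\ne k}|x_l||c_{kl}|^\sigma$ for all $k$. Raising to the power $m/\sigma$ shows that weights proportional to $|x_k|^{m/\sigma}$ contradict (11).

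The finitely many integer conditions hold on an open set, which is dense by (P1). Lemma 2 now gives a nonempty open set of identifying designs.

### E.2 Balanced loadings

Fix $\nu\in\{0,1\}$, and let $w$ satisfy (3), with support $S$. Let $\mathcal R$ be the open set of vectors in $(0,\infty)^S$ in which each coordinate is strictly less than the sum of the others. Every such vector lists the side lengths of a closed planar polygon. That is, it equals $(|\zeta_k|)_{k\in S}$ for some $\zeta$ in

$$\mathcal V=\Big\{\zeta\in\mathbb C^S:\sum_k\zeta_k=0\Big\}.$$

**Step 1: approximate solutions.** By (P1) and (P2), almost every $T$ is regular and makes (3) strict at each $t_j$, for all $k\in S$. Fix such a $T$. By continuity, there is $\sigma>m$ such that

$$(w_k|c_{jk}|^\sigma)_{k\in S}\in\mathcal R\quad\text{for all }j. \tag{12}$$

Choose angles $\theta_{jk}$ that close these polygons, with arbitrary angles for $k\notin S$. Choose $\omega_n$ as in (6). Then, locally uniformly in $z$,

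$$M_\nu(z+i\omega_n)\to M^*(z)=\big[e^{i\theta_{jk}}|c_{jk}|^z\big],\qquad M^*(\sigma)w=0.$$

**Step 2: proof of (b).** For $p=K$, $\det M^*$ vanishes at $\sigma$, and it is not identically zero by (P2). By Hurwitz's theorem, $\det M_\nu$ has zeros with real parts tending to $\sigma>m$. Lemma 2 applies.

**Step 3: proof of (c).** Apply Lemma 1 with $x=w$, $z_n=\sigma+i\omega_n$ and a small $\varepsilon_n>0$. The resulting pair of laws satisfies $\|\kappa-\tilde\kappa\|_1\ge\varepsilon_n\max_kw_k$, as one sees at $u=1$. By (2),

$$\|\kappa_Z-\tilde\kappa_Z\|_\Lambda\le\varepsilon_n\Lambda^{\sigma-2}\max_j\big|[M_\nu(z_n)w]_j\big|=o(\varepsilon_n)$$

for each fixed $\Lambda$. So $T$ is unstable.

**Step 4: nondegenerate polygons.** For $k\in S$, put $b_{jk}=a_k/c_{jk}$. For fixed $j$, these vectors lie in the affine hyperplane $t_j^{\mathrm T}b=1$. Their affine hull thus has dimension $r(S)-1$, which is at least 2 by (P3).

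Let $\mathcal V_j$ be the set of $\zeta\in\mathcal V$ with no zero coordinate for which $\sum_k\zeta_kb_{jk}$ has linearly independent real and imaginary parts. As $\zeta$ ranges over $\mathcal V$, these two parts range independently over a real space of dimension at least 2. So $\mathcal V_j$ is open and dense in $\mathcal V$.

Let $\mathcal R_j=\{(|\zeta_k|)_k:\zeta\in\mathcal V_j\}$. Its closure contains $\mathcal R$. It is also open. Indeed, any $\zeta\in\mathcal V_j$ has two coordinates that are not real multiples of each other, since otherwise $\sum_k\zeta_kb_{jk}$ would be a complex multiple of a real vector. The implicit function theorem, applied to the arguments of these two coordinates, closes the polygon again after any small change in its side lengths.

A finite intersection of open dense sets is dense. By (12), we can therefore move $w$ slightly, keeping its support, so that $(w_k|c_{jk}|^\sigma)_{k\in S}\in\mathcal R_j$ for all $j$ at once. Condition (3) is no longer needed. Choose new angles such that $\zeta_{jk}=w_k|c_{jk}|^\sigma e^{i\theta_{jk}}$ defines an element of $\mathcal V_j$, and choose $\omega_n$ as in (6).

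**Step 5: proof of (a).** Replace $t_j$ by $t_j+s/\omega_n$. For bounded $s\in\mathbb R^L$ and large $n$, no $c_{jk}$ changes sign. The $j$th coordinate of $M_\nu(\sigma+i\omega_n)w$ becomes

$$F_{jn}(s)=\sum_{k\in S}w_k\operatorname{sgn}(c_{jk})^\nu|c_{jk}|^{\sigma+i\omega_n}\Big(1+\frac{s^{\mathrm T}b_{jk}}{\omega_n}\Big)^{\sigma+i\omega_n}.$$

Uniformly on bounded sets, this converges to

$$F_j(s)=\sum_{k\in S}\zeta_{jk}\exp(is^{\mathrm T}b_{jk}).$$

We have $F_j(0)=0$. By the definition of $\mathcal V_j$, the differential $s\mapsto is^{\mathrm T}\sum_k\zeta_{jk}b_{jk}$ maps $\mathbb R^L$ onto $\mathbb C$.

Restrict $s$ to a plane on which this differential is bijective. On a small circle around the origin, $F_j$ does not vanish and has winding number $\pm1$. The same is true of $F_{jn}$ for large $n$. Hence $F_{jn}$ has a zero $s_{jn}$ inside the circle.

The designs $(t_j+s_{jn}/\omega_n)_{j\le p}$ converge to $T$ and satisfy $M_\nu(\sigma+i\omega_n)w=0$ exactly. By Lemma 2, they fail to identify $\mathcal P_m$. Since almost every $T$ is such a limit, (a) follows.

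In Lemma 1, $\nu=1$ gives Student factors, and $\nu=0$ gives two models with symmetric factors. The argument covers both values, so Theorem 4 is proved. ∎

### E.3 Proof of Corollary 5

Take a design $T_0$ constructed in Step 5, and its two indistinguishable laws. After a common rescaling, both satisfy $\max_k\mathbb E|X_k|^m\le1$. They are at some distance $d>0$ in the loss that defines $R_N$.

Given $n$, choose $N\ge n$ with $n\delta_N<d/4$. The factors have densities and all $c_{jk}$ are nonzero at $T_0$, so the marginal laws are continuous in total variation there. For $T$ near $T_0$, the two laws of the data are therefore within total variation distance $1/2$. Le Cam's two-point bound gives $R_N(T)\ge d/4$.

Thus, for each $n$, the set $\{T:R_N(T)>n\delta_N\text{ for some }N\ge n\}$ contains a dense open set.

By Lemma 2, the non-identifying designs form a countable union of closed sets, obtained by restricting $z$ to compact sets. These closed sets are null by Proposition 3, hence nowhere dense. Baire's theorem concludes. ∎

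## F Proof of Theorem 6

By Theorem 4, robust identification is possible exactly when $A$ is not $m$-balanced.

**Step 1: equal leverages.** Among the nonempty sets that maximize $|S|/r(S)$, choose one that is minimal for inclusion. Write $n=|S|$ and $r=r(S)$. Every nonempty proper subset $S'$ satisfies $r(S')>(r/n)|S'|$.

In coordinates on the span of $\{a_k:k\in S\}$, define

$$\Phi(y)=\log\det\sum_{k\in S}e^{y_k}a_ka_k^{\mathrm T}-\frac rn\sum_{k\in S}y_k.$$

Adding a constant to all $y_k$ leaves $\Phi$ unchanged, so take $\min_ky_k=0$. Let $S_s=\{k:y_k>s\}$. A basis chosen greedily in decreasing order of $y_k$ contains $r(S_s)$ elements of each $S_s$. Keeping only its term in the Cauchy–Binet formula gives

$$\Phi(y)\ge-C+\int_0^{\max_ky_k}\Big(r(S_s)-\frac rn|S_s|\Big)ds\ge-C+c\max_ky_k,$$

with $c>0$. So $\Phi$ has a minimizer. Its first-order conditions say that the weights $e^{y_k}$ give all leverages the value $r/n$.

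**Step 2: a sufficient condition for balance.** For any $t$, put $\xi_k=e^{y_k/2}t^{\mathrm T}a_k$, $k\in S$. By the Cauchy–Schwarz inequality, $\xi_k^2\le(r/n)\sum_l\xi_l^2$. For $n\ge2$, Hölder's inequality then gives

$$\Big(\frac nr-1\Big)\xi_k^2\le\sum_{l\ne k}\xi_l^2\le(n-1)^{1-2/m}\Big(\sum_{l\ne k}|\xi_l|^m\Big)^{2/m}.$$

Hence $A$ is $m$-balanced, with weights $e^{my_k/2}$ on $S$ and zero elsewhere, whenever

$$n/r-1\ge(n-1)^{1-2/m}. \tag{13}$$

**Step 3: part (i).** If (4) fails, then $n\ge2r$, which is (13) for $m=2$. If (4) holds, (P3) shows that $A$ is not 2-balanced.

**Step 4: part (ii).** If $K\ge(2L)^{m/2}$, then $n/r\ge K/L\ge2K^{1-2/m}$, which implies (13). This proves the upper bound. The matrix of section 6.1 shows that it is attained, with $K=2L-1$, when $m=2$.

For the lower bound we may assume $L\ge36$. We use the vectors of DeVore (2007). Choose a prime $q$ with $\sqrt L/2<q\le\sqrt L$. To each polynomial of degree at most 3 over $\mathbb F_q$, attach the indicator of its graph, divided by $\sqrt q$. This gives $q^4$ unit vectors in $\mathbb R^{q^2}\subset\mathbb R^L$, with pairwise inner products in $[0,3/q]$.

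Keep $K=\lfloor(L/36)^{m/2}\rfloor$ of them. Then $K\le(q/3)^m\le q^4/81\le L(L+1)/2$, and

$$\sum_{l\ne k}|a_k^{\mathrm T}a_l|^m<|a_k^{\mathrm T}a_k|^m\quad\text{for all }k.$$

A small perturbation secures A2 and preserves these inequalities. For any weights, (3) fails at $t=a_k$ when $w_k$ is the largest weight. So $A$ is not $m$-balanced.

**Step 5: part (iii).** Suppose that $|S|\le2r(S)$ for all $S$, and that $w$ satisfies (3) with $m>2$. Let $S$ be its support, and use the notation of (P3). The leverages are at most $1/2$ and sum to $r(S)\ge|S|/2$, so they all equal $1/2$.

Fix $k\in S$, and put $\xi_l=(\bar w_k\bar w_l)^{1/2}a_l^{\mathrm T}\Sigma^+a_k$. Then $\xi_k=1/2$ and $\sum_{l\ne k}\xi_l^2=1/4$. Condition (3) at $t=\Sigma^+a_k$ gives $\sum_{l\ne k}|\xi_l|^m\ge2^{-m}$. As $m>2$, this forces $|\xi_l|=1/2$ for some $l\ne k$. That is the equality case of the Cauchy–Schwarz inequality for $\Sigma^+$. So $a_k$ and $a_l$ are proportional, contradicting A2.

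For the last claim, take two copies of each $e_i$, together with $b=L^{-1}(1,\dots,1)^{\mathrm T}$, and use unit weights. For a copy of $e_i$, the right side of (3) exceeds the left side by

$$2\sum_{l\ne i}|t^{\mathrm T}e_l|^m+|t^{\mathrm T}b|^m,$$

which is positive for $t\ne0$. The inequality for $b$ is also strict, since $|t^{\mathrm T}b|\le\max_l|t^{\mathrm T}e_l|$. By compactness of the unit sphere, all nearby matrices are $m$-balanced. When $L\ge4$ we have $2L+1\le L(L+1)/2$, so an open dense subset of them satisfies A2. ∎

## G Proof of Theorem 7

(i) Condition (4) gives $r(S)\ge\theta_0|S|$, with $\theta_0=L/(2L-1)$. The determinant in $\Psi$ is a sum of positive multiples of $\exp\sum_{k\in J}y_k$, over all linearly independent sets of columns $J$, including the empty set. Applying the greedy choice of Appendix F to the positive coordinates of $y$ gives

$$\Psi(y)\ge-C+(\theta_0-\theta)\sum_k\max(y_k,0)+\theta\sum_k\max(-y_k,0).$$

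So a minimizer exists. In the new units, the first-order conditions read $a_k^{\mathrm T}(I+AA^{\mathrm T})^{-1}a_k=\theta$. Therefore $c_{kk}=1$, and

$$\sum_lc_{kl}^2\le t_k^{\mathrm T}(I+AA^{\mathrm T})t_k=1/\theta.$$

(ii) Thus $\sum_{l\ne k}c_{kl}^2\le\lambda$, where $\lambda=1/\theta-1<1$. In particular $|c_{kl}|\le1$, and $\|\Gamma h\|_\tau\le\lambda\|h\|_\tau$ for all $\tau$. Equation (1) reads $\kappa_Z=(I+\Gamma)\kappa$, and $\|\kappa\|_\tau$ is finite under A1. So $\kappa=\sum_n(-\Gamma)^n\kappa_Z$, and

$$\|h\|_\tau\le(1-\lambda)^{-1}\|(I+\Gamma)h\|_\tau\quad\text{whenever }\|h\|_\tau<\infty. \tag{14}$$

Nearby designs, rescaled so that $c_{kk}=1$, satisfy the same bound with a slightly larger $\lambda<1$. Rescaling factors or directions changes only the constant $\Lambda$. This proves stability.

(iii) Let $Z$ be one of the $Z_k$, with sample mean $\bar Z$ and empirical characteristic function $\phi_N$ before demeaning. Theorem 4.1 of Neumann and Reiss (2009) implies that, if $Z$ has a finite absolute moment of some order above $2l$, then

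$$\sup_{u\in\mathbb R}\frac{|\phi_N^{(l)}(u)-\varphi_Z^{(l)}(u)|}{\log(e+|u|)}=O_p(N^{-1/2}).$$

We use this for $l=0,1,2$. With probability tending to one, $|\phi_N/\varphi_Z-1|\le1/2$ on $[-\tau_N,\tau_N]$. On that event the estimator is well defined there, and

$$\hat\kappa_Z(u)-\kappa_Z(u)=\log\frac{\phi_N(u)}{\varphi_Z(u)}-iu\bar Z.$$

This function and its derivative vanish at the origin, and its second derivative is uniformly $O_p(N^{-1/2})$ on $[-1,1]$. For $1\le|u|\le\tau_N$, its modulus divided by $u^2$ is at most

$$\frac{2|\phi_N(u)-\varphi_Z(u)|}{u^2|\varphi_Z(u)|}+|\bar Z|.$$

As $\beta\ge2$, we obtain $\|\hat\kappa_Z-\kappa_Z\|_{\tau_N}=O_p(N^{-1/2}\tau_N^{\beta-2}\log\tau_N)$. Applying (14), multiplying by $\tau_N^2$ and exponentiating gives the result. ∎

## H Proof of Proposition 8

Rescaling columns and directions does not affect the ranks in Lemma 2. So take $\|a_k\|=1$ and $t_k=a_k$.

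For almost every $A$, A2 holds and all the cosines have modulus in $(0,1)$. For almost every $A$, the logarithms of these moduli, indexed by $k<l$, are also linearly independent over $\mathbb Q$. Otherwise some nontrivial product of integer powers of squared cosines would equal 1 on a non-null set, and hence identically, as a rational function of $A$. This is impossible, since one cosine can tend to zero while the others do not.

The spectral radius $\varrho(\sigma)$ of $B(\sigma)$ is then continuous and strictly decreasing to zero. For an integer $n\ge2$ with the parity of $\nu$, $M_\nu(n)$ is the Gram matrix of the tensors $a_k^{\otimes n}$. These are linearly independent by (P1), so the integer conditions hold.

Suppose $\varrho(m)\le1$. The entries of $M_\nu(z)-I$ have moduli given by $B(\operatorname{Re}z)$. For $\operatorname{Re}z>m$, its spectral radius is therefore below one, and $M_\nu(z)$ is nonsingular. The design identifies $\mathcal P_m$.

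Suppose $\varrho(m)>1$, and choose $\sigma>m$ with $\varrho(\sigma)=1$. Kronecker's theorem gives $\omega_n$ such that $M_0(z+i\omega_n)\to I-B(z)$ locally uniformly. The determinant of the limit vanishes at $\sigma$ and tends to one as $z\to+\infty$. By Hurwitz's theorem and Lemma 2, the design fails.

Finally, the Rayleigh quotient at the vector of ones and the Cauchy–Schwarz inequality give

$$1+\varrho(2)\ge\frac1K\sum_{k,l}(a_k^{\mathrm T}a_l)^2=\frac1K\operatorname{tr}\big[(AA^{\mathrm T})^2\big]\ge\frac KL.$$

The last inequality is strict unless the normalized matrix $AA^{\mathrm T}$ is a multiple of $I$, which happens on a null set. So $\varrho(2)>1$ for almost every $A$ when $K\ge2L$. ∎
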